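# An Asymptotically Sharp Step Size Limit for the Yu–Neely Primal-Dual Algorithm with Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Yu and Neely solves smooth convex programs over a compact set with error $O(1/t)$. When the constraints are nonlinear, its constant step size is restricted by the norm of a Lagrange multiplier and by the diameter of the set. This paper shows that neither restriction can be removed, and gives an explicit limit $\gamma^\circ$ for the step size. For every larger step size there is a quadratically constrained program over a box, with three constraints, a Slater point and a unique multiplier, on which the algorithm fails from an open set of starting points. One virtual queue grows without bound, and the running average converges to an infeasible point whose objective error can be made arbitrarily large. Conversely, the $O(1/t)$ rate holds for all step sizes up to $(1-O((\gamma^\circ LG)^{1/5}))\gamma^\circ$, where $L$ bounds the curvature of the constraints and $G$ bounds their variation. For all parameter values it holds up to an absolute constant times $\gamma^\circ$.

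## I. Introduction

Let $\mathcal X\subseteq\mathbb R^n$ be compact and convex, and let $f,g_1,\dots,g_m$ be convex and differentiable on $\mathcal X$. Write $g=(g_1,\dots,g_m)$ and consider
$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\ \ x\in\mathcal X. \tag{1}$$
All norms are Euclidean. Fix numbers $\beta,L,R,C>0$ and $L_f,\Lambda\ge0$.

**Assumption 1 (Basic Assumptions).**
- Program (1) has an optimal solution $x^*$, with value $f^*$.
- On $\mathcal X$, the gradients $\nabla f$ and $\nabla g_k$ are Lipschitz with moduli $L_f$ and $L_{g_k}$, where $\sum_kL_{g_k}^2\le L^2$.
- For all $x,y\in\mathcal X$, we have $\|g(x)-g(y)\|\le\beta\|x-y\|$, $\|g(x)\|\le C$ and $\|x-y\|\le R$.

**Assumption 2 (Lagrange Multiplier).** Some $\lambda^*\ge0$ with $\|\lambda^*\|\le\Lambda$ satisfies $f(x)+\langle\lambda^*,g(x)\rangle\ge f^*$ on $\mathcal X$.

These are the hypotheses of [1]. Let $\mathcal C$ be the class of programs, with any $n$ and $m$, that satisfy them.

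### A. The Yu–Neely Algorithm

> **Algorithm 1** (Algorithm 3 in [1]). Take $\gamma>0$ and $x_{-1}\in\mathcal X$. Write $g^t=g(x_t)$ and set $Q^0=\max\{0,-g^{-1}\}$. For $t=0,1,2,\dots$, compute
> $$\lambda^t=Q^t+g^{t-1},\qquad \phi_t=f+\langle\lambda^t,g\rangle,$$
> $$x_t=\mathcal P_{\mathcal X}[x_{t-1}-\gamma\nabla\phi_t(x_{t-1})],\qquad Q^{t+1}=\max\{-g^t,\ Q^t+g^t\}.$$
> The output is the running average $\bar x_t=\frac1t\sum_{i=0}^{t-1}x_i$.

Here $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and maxima are componentwise. The analysis in [1] applies when
$$\gamma(\beta^2+L_f+2L\Lambda+2LC)+\sqrt\gamma\,LR\le1, \tag{2}$$
and gives
$$f(\bar x_t)-f^*\le\frac{R^2}{2\gamma t},\qquad g_k(\bar x_t)\le\frac{2\Lambda+R/\sqrt\gamma+C}{t}. \tag{3}$$

The Lagrangian at $\lambda^*$ is smooth with modulus $L_f+L\Lambda$. One might therefore expect a step size of order $1/(\beta^2+L_f+L\Lambda)$ to be enough. Rule (2) also demands $\gamma\le1/(LR)^2$, which can be far smaller. This demand comes from a worst-case bound on the virtual queues. The question is whether it reflects the algorithm or only its analysis.

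### B. Related Step Size Rules

For affine constraints, Algorithm 1 is an instance of the method of Condat [6] and Vũ [7]. For linear programs it is the Chambolle–Pock method, whose iterates have the sharp limit $\gamma\beta^2<4/3$; see [8]. Dai and Yan [9] prove an ergodic $O(1/t)$ rate for affine constraints when $\gamma(\beta^2+L_f/2)<1$. In these settings the curvature of the Lagrangian does not depend on the multipliers.

For nonlinear constraints, Algorithm 1 coincides with the constant step version of the method of Hamedani and Aybat [4] on $\mathcal X\times\mathbb R^m_+$, with unit dual step and zero initial multiplier (see Lemma 3). Their constant step condition uses a smoothness modulus valid over the whole dual domain. Variable step sizes are studied in [3]–[5], and the rules in [3], [4] avoid the need to know $\Lambda$.

The oracle lower bounds of Ouyang and Xu [10] use affine constraints and do not address the terms containing $L$ in (2). We know of no earlier example showing that the diameter term is needed.

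### C. New Results

Define
$$B(\gamma)=\Lambda+\sqrt{\Lambda^2+R^2/\gamma},\qquad \Phi(\gamma)=\gamma\Big[\tfrac32\beta^2+L_f+L\,B(\gamma)\Big],\qquad G=\min\{\beta R,2C\}.$$
The function $\Phi$ increases from $0$ to $\infty$. Let $\gamma^\circ$ be the solution of
$$\Phi(\gamma^\circ)=2. \tag{4}$$
Call $\gamma$ *safe* if $\limsup f(\bar x_t)\le f^*$ and $\limsup g_k(\bar x_t)\le0$ for all $k$, every program in $\mathcal C$ and every starting point. We prove the following.

1. For every $\gamma$, linear programs with two constraints drive a queue arbitrarily close to $B(\gamma)$. So neither $2\Lambda$ nor $R/\sqrt\gamma$ in (3) can be given a smaller coefficient (Theorem 1).
2. No $\gamma>\gamma^\circ$ is safe, even for programs with a Slater point and a unique multiplier (Theorem 2). Since $\gamma^\circ\le4/(LR)^2$, failure can occur while $\gamma(\beta^2+L_f+L\Lambda)$ is arbitrarily small.
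3. The $O(1/t)$ rate holds for $\gamma\le(1-O((\gamma^\circ LG)^{1/5}))\gamma^\circ$, and always for $\gamma$ below an absolute constant times $\gamma^\circ$ (Theorems 3 and 4).

Thus (4) is exact, including its constants, in the limit $\gamma^\circ LG\to0$. This covers $C\to0$ with the other five parameters arbitrary. It also covers $\beta/(LR)\to0$, $\beta/(LR)\to\infty$ and $\Lambda/(\beta R)\to\infty$, with $C$ arbitrary. The results concern constant step sizes in Algorithm 1 and are not oracle lower bounds.

## II. Preliminaries and Basic Analysis

This section collects the facts about convex functions and virtual queues that are used later.

### A. Preliminaries

Replacing $x$ by $x/\sqrt\gamma$ changes $(\gamma,\beta,L_f,L,R)$ into $(1,\sqrt\gamma\beta,\gamma L_f,\gamma L,R/\sqrt\gamma)$. It preserves the queues and the quantities $B$, $\Phi$, $G$ and $\gamma LG$. **All lemmas therefore take $\gamma=1$**, and $B$ means $B(1)$.

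After restricting to the affine hull of $\mathcal X$, we may assume that $\mathcal X$ has an interior point. The Jacobian $J$ of $g$ then satisfies $\|J(x)\|\le\beta$ on $\mathcal X$.

**Lemma 1** (Baillon–Haddad inequality; see [13]). If $\phi$ is convex with an $H$-Lipschitz gradient on $\mathcal X$, then for all $x,y\in\mathcal X$,
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le H\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle .$$

*Proof.* For interior points, mollify $\phi$ near the segment $[x,y]$. The gradient difference is then $M(x-y)$, where the averaged Hessian satisfies $0\preceq M\preceq HI$. Use $M^2\preceq HM$ and pass to the limit. Boundary points follow by continuity. ∎

**Lemma 2.** Let $\omega=3\sqrt{LG}$. For $x,y\in\mathcal X$, we have $\|g(y)-g(x)\|\le G$, $\|[g(x)]_+\|\le G$ and
$$\|g(y)-g(x)-J(x)(y-x)\|\le\omega\|y-x\|.$$

*Proof.* The first bound is immediate. It implies the second because $g(x^*)\le0$.

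Let $\ell=\|y-x\|$ and $\ell_0=\sqrt{G/L}$. Smoothness bounds the linearization error by $L\ell^2/2$, which suffices if $\ell\le\ell_0$. Otherwise put $e=(y-x)/\ell$. The same estimate at $x+\ell_0e$ gives
$$\|J(x)e\|\le G/\ell_0+L\ell_0/2=\tfrac32\sqrt{LG}.$$
Also $\|g(y)-g(x)\|\le G\le\sqrt{LG}\,\ell$, and the claim follows. ∎

### B. Properties of the Virtual Queues

Define the increments
$$u_t=x_t-x_{t-1},\qquad v_t=\lambda^t-\lambda^{t-1},\qquad p_t=g^t-g^{t-1},\qquad d_t=p_t-p_{t-1}.$$

**Lemma 3.** Algorithm 1 satisfies $\lambda^0=[g^{-1}]_+$ and
$$\lambda^{t}=[\lambda^{t-1}+2g^{t-1}-g^{t-2}]_+,\qquad t\ge1. \tag{5}$$
Moreover:
1. The vector $r_t=v_t-g^t+d_t$ satisfies $r_t\ge0$ and $\langle r_t,\lambda^t\rangle=0$.
2. $\|\lambda^t\|\le\|\lambda^{t-1}\|+2G$ and $\|\lambda^t\|\le(2t+1)G$.
3. For $0\le\tau<t$, we have $\lambda^t\ge\lambda^\tau+\sum_{i=\tau}^{t-1}g^i+g^{t-1}-g^{\tau-1}$.

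*Proof.* The queue update gives $\lambda^t=[Q^{t-1}+2g^{t-1}]_+$, which is (5). The vector $r_t$ is the amount added by the positive part in (5), which proves part 1. Part 2 follows from Lemma 2 and $0\le\lambda^t\le\lambda^{t-1}+[g^{t-1}]_++|p_{t-1}|$. Summing $v_{i+1}\ge g^i+p_i$ gives part 3. ∎

We say that there is *no truncation* up to time $t$ if none of these positive parts has had an effect. In that case
$$Q^t=\sum_{i=0}^{t-1}g^i,\qquad \lambda^t=\sum_{i=0}^{t-1}g^i+g^{t-1}. \tag{6}$$

The next lemma combines monotonicity inequalities at two time lags, in the manner of Zames–Falb multipliers [12]. Here and in Section IV, $O(\cdot)$ hides only absolute constants.

**Lemma 4.** For $2\le\tau<T$,
$$-\sum_{t=\tau+1}^T\langle p_t,v_t\rangle\le\frac38\sum_{t=\tau+1}^T\|d_t\|^2+O\big(G^2+\|v_\tau\|^2+\|v_{\tau-1}\|^2\big).$$

*Proof.* Replace $g^t$ by $g^T$ for $t>T$ and continue recursion (5). Part 1 of Lemma 3 remains valid. Now $p_t=0$ for $t>T$, $\|d_{T+1}\|\le G$, and $d_t=0$ for $t>T+1$. For all large $t$, we have $v_t=[g^T]_+$, so $\|v_t\|\le G$.

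Part 1 of Lemma 3 gives $\langle r_t-r_i,\lambda^t-\lambda^i\rangle\le0$. Hence, for $t\ge3$,
$$\Psi_t:=\tfrac13\langle r_t-r_{t-1},v_t\rangle+\tfrac16\langle r_t-r_{t-2},v_t+v_{t-1}\rangle\le0.$$
Write $\dot v_t=v_t-v_{t-1}$, so that $r_t-r_{t-1}=\dot v_t-2p_{t-1}+p_{t-2}$. Compare $\Psi_t$ with
$$\Psi_t'=-\langle p_t,v_t\rangle-\tfrac38\|d_t\|^2+\tfrac1{54}\big\|\dot v_t+4\dot v_{t-1}-\tfrac92d_{t-2}\big\|^2+\tfrac1{108}\|\dot v_t+\dot v_{t-1}\|^2 .$$
Expand both, and identify inner products that differ only by a time shift. Each expression becomes
$$\tfrac16\big\langle v_t,\ 3v_t-2v_{t-1}-v_{t-2}-2p_t-7p_{t-1}+2p_{t-2}+p_{t-3}\big\rangle .$$
Therefore $\Psi_t'-\Psi_t=\Gamma_t-\Gamma_{t-1}$, where $\Gamma_t$ is a fixed linear combination of inner products among $v_t,v_{t-1},p_t,p_{t-1},p_{t-2}$. Sum from $\tau+1$ to a large time, drop the last two squares in $\Psi_t'$, and use $\|p_t\|\le G$. ∎

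## III. Lower Bounds for Algorithm 1

This section builds the counterexample in three steps. Linear terms first carry a queue nearly to $B$. An oscillation then starts and makes the queue grow further. Finally, a small perturbation makes the multiplier unique and spoils the running average.

### A. Overshoot of the Virtual Queues

**Lemma 5.** Consider the scalar recursion
$$\sigma_t=[\sigma_{t-1}-\epsilon(P_t+\epsilon\sigma_{t-1})]_+,\qquad P_{t+1}=P_t+\epsilon\sigma_t,\qquad t\ge t_0,$$
with $\sigma_{t_0-1}\ge0$. Let $A>0$, and suppose that $(\sigma_{t_0-1},P_{t_0})$ tends to $(A,0)$ or to $(0,-A)$ as $\epsilon\downarrow0$. Then $\sup_t\sigma_t\le A+o(1)$. For small $\epsilon$, the sequence $\sigma_t$ is eventually zero, and $P_t$ increases to a final value $A+o(1)$.

*Proof.* Until the positive part acts, each step multiplies $(\sigma_{t-1},P_t)$ by a matrix within $O(\epsilon^2)$ of the rotation by $\epsilon$. After $i\le4/\epsilon$ such steps, the pair is $A(\cos\theta,\sin\theta)+o(1)$. Here $\theta=i\epsilon$ in the first case and $\theta=i\epsilon-\pi/2$ in the second.

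While $\theta\le-\pi/4$, we have $P_t+\epsilon\sigma_{t-1}<0$, so $\sigma_t$ increases and the positive part does not act. It therefore first acts at $\theta=\pi/2+o(1)$. At that time $P_t=A+o(1)>0$, so $\sigma_t$ stays zero afterwards. ∎

The first case of the lemma converts primal distance into queue backlog. The second reflects the multiplier across a line. Many such reflections turn it around $\lambda^*$ while adding almost nothing to the diameter. Fans of nearby lines are used in a similar way in the study of products of projections [11].

**Lemma 6.** For every $\delta>0$, there are a box $\mathcal S=\prod_{j=0}^N[0,\ell_j]$ of diameter less than $R$ and a linear map
$$h(s)=\sum_{j=0}^N\epsilon_js_jn_j\in\mathbb R^2,\qquad \epsilon_j>0,$$
with the following properties. The map $h$ is $\delta$-Lipschitz and has norm at most $\delta$ on $\mathcal S$. The vector $n_0$ is $(0,1)$, and $n_1,\dots,n_N$ have positive first coordinates. For the program
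$$\text{minimize } -\Lambda h_1(s)\quad\text{subject to } h(s)\le0,\ \ s\in\mathcal S,$$
which has solution $0$ and multiplier $\lambda^*=(\Lambda,0)$, some run of Algorithm 1 satisfies:

1. There is no truncation, and $\lambda_2^t>0$ for all $t\ge0$.
2. For all large $t$, $s^t=0$ and $\lambda^t$ equals a fixed vector $\lambda^\infty$.
3. $\lambda_1^\infty\ge B-\delta$, and $\langle n_j,\lambda^\infty-\lambda^*\rangle>0$ for all $j$.

*Proof.* Take $0<R'<R$ and write $(-\Lambda,R')=\rho(\cos\theta_0,\sin\theta_0)$ with $\theta_0\in[\pi/2,\pi)$. Put
$$\alpha=\frac{\theta_0}{2N+1},\qquad \theta_j=\theta_0-2j\alpha,\qquad \mu_j=\rho(\cos\theta_j,\sin\theta_j).$$
Let $\ell_0=R'$. For $j\ge1$, let
$$n_j=(\sin(\theta_j+\alpha),-\cos(\theta_j+\alpha)),\qquad \ell_j=2\rho\sin\alpha .$$
Elementary trigonometry gives
$$\langle n_j,\mu_{j-1}\rangle=-\rho\sin\alpha,\qquad \mu_j=\mu_{j-1}+2\rho\sin\alpha\;n_j,\qquad \langle n_i,\mu_j\rangle>0\ \ (0\le i\le j). \tag{7}$$
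The squared diameter of $\mathcal S$ is $R'^2+4N\rho^2\sin^2\alpha$. Choose $R'$ close to $R$ and then $N$ large, so that this is less than $R^2$ and $\Lambda+\rho\cos\alpha>B-\delta$. Note that $\theta_N=\alpha$.

Start from $s^{-1}=(R',0,\dots,0)$. The primal update is
$$s_j^t=\mathcal P_{[0,\ell_j]}\big[s_j^{t-1}-\epsilon_j\langle n_j,\lambda^t-\lambda^*\rangle\big]. \tag{8}$$
Since $h_1\ge0$ on $\mathcal S$, the first multiplier is never truncated.

We prove the following claim by induction on $j$. If only $s_0,\dots,s_j$ are present, then arbitrarily small $\epsilon_0,\dots,\epsilon_j$ can be chosen so that properties 1 and 2 hold, with $\lambda^\infty-\lambda^*$ arbitrarily close to $\mu_j$.

For $j=0$, apply the first case of Lemma 5 to $\sigma_t=s_0^t$ and $P_t=Q_2^t$, with $A=R'$. The variable $s_0$ never increases, so its upper bound plays no role. For $\epsilon_0<1$, we have $\lambda_2^t=P_t+\epsilon_0\sigma_{t-1}>0$ at all times.

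For $j\ge1$, fix a run for $j-1$ whose final vector $\mu=\lambda^\infty-\lambda^*$ is very close to $\mu_{j-1}$. Let that run be at rest from time $T-1$ on. Add the variable $s_j$ and let $\epsilon_j\downarrow0$. Up to time $T+1$, the new run converges to the old one. In particular, it has $\lambda_2^t>0$ and no truncation. By (7), the arguments of the projections (8) at time $T$ are strictly negative for the old variables. So these variables are exactly zero at time $T$.

While they stay zero and there is no truncation, the pair
$$\sigma_t=s_j^t,\qquad P_t=\langle n_j,Q^t-\lambda^*\rangle$$
follows the second case of Lemma 5, with $t_0=T+1$ and $A=-\langle n_j,\mu\rangle$. This $A$ is close to $\ell_j/2$, so $s_j$ does not reach its upper bound. The vector $\lambda^t-\lambda^*$ stays within $o(1)$ of the segment from $\mu$ to $\mu+2An_j$, which is close to $[\mu_{j-1},\mu_j]$.

By (7), every $n_i$ with $i<j$ has a positive inner product with all points near that segment. Hence the old variables do stay zero. Taking $i=0$ shows that $\lambda_2^t$ stays positive, so there is no truncation. The run comes to rest with $\lambda^t-\lambda^*$ near $\mu_j$, which proves the claim. The case $j=N$ gives the lemma. ∎

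**Theorem 1 (Queue Overshoot).** For every $\gamma>0$ and $\delta>0$, the class $\mathcal C$ contains a linear program with two constraints over a box on which some run of Algorithm 1 satisfies
$$g_1(\bar x_t)\ge\frac{B(\gamma)-\delta}{t}\qquad\text{for all large }t.$$

*Proof.* Rescale to $\gamma=1$ and apply Lemma 6 with $\delta$ reduced below $\min\{\beta,C\}$. By linearity and (6), $t\,g_1(\bar x_t)=Q_1^t=\lambda_1^\infty$ for large $t$. ∎

### B. An Oscillation That Feeds the Queue

Assume now that $\Phi(1)>2$. Choose $0<\vartheta_0<\vartheta_1<1$ and $\delta>0$ such that
$$\vartheta_0\big[\tfrac32\beta^2+L_f+L(B-\delta)\big]>2,\qquad \delta<\min\{C,(1-\sqrt{\vartheta_1})\beta\}. \tag{9}$$
Take $h$, $\mathcal S$ and $\lambda^\infty$ from Lemma 6, and let $0<a<\lambda_2^\infty/(4\beta)$. For $\vartheta\in(\vartheta_0,\vartheta_1)$, put $b=\vartheta\beta^2$. On $\mathcal S\times[-a,a]$, define
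$$f=-\Lambda h_1(s)+\tfrac12\vartheta L_fz^2,\qquad g_1=h_1(s)+\tfrac12\vartheta Lz^2,\qquad g_{2,3}=\frac{h_2(s)\pm\sqrt b\,z}{\sqrt2}. \tag{10}$$

**Lemma 7.** For some $\vartheta\in(\vartheta_0,\vartheta_1)$, Algorithm 1 has a run on (10) in which $\lambda_1^t\to\infty$ while $\lambda_2^t$ and $\lambda_3^t$ stay bounded. For all large $t$, this run has $s^t=0$ and $|z_t|=a$, and $\lambda_2^t+\lambda_3^t$ is a positive constant.

*Proof.* The variables $s$ follow (8) with $\lambda^t$ replaced by $\hat\lambda^t=(\lambda_1^t,(\lambda_2^t+\lambda_3^t)/\sqrt2)$. Let $S_t=\sum_{i=0}^tz_i$ and $S_{-1}=0$. In the absence of truncation, (6) gives
$$(\lambda_2^t-\lambda_3^t)/\sqrt2=\sqrt b\,(S_{t-1}+z_{t-1}), \tag{11}$$
$$z_t=\mathcal P_{[-a,a]}[-q_tz_{t-1}-bS_{t-1}],\qquad q_t=\vartheta(\beta^2+L_f+L\lambda_1^t)-1. \tag{12}$$
Start $s$ as in Lemma 6. If $z_{-1}=0$, then $z_t=0$ for all $t$, and $(s^t,\hat\lambda^t)$ is the run of that lemma. Call this the base run. It does not depend on $\vartheta$, and it is at rest from some time $T$ on.

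*Step 1: linearization.* Let $(\tilde z_t,\tilde S_t)$ solve (12) without the projection, with the multipliers of the base run and $\tilde z_{-1}=1$. After time $T$, the coefficient $q_t$ is a constant $q$, and each step applies the matrix
$$\begin{pmatrix}-q&-b\\-q&1-b\end{pmatrix}.$$
By (9), $2q+b>2$ and $q>1/3$. The characteristic polynomial takes the values $2-b-2q<0$, $-q<0$ and $b>0$ at $-1$, $0$ and $1$. So one eigenvalue lies in $(0,1)$, and the other is $-\nu$ with $\nu>1$. The latter has eigenvector $(1,\nu/(1+\nu))$ and satisfies $(\nu+1)(\nu-q)=b\nu$. Consequently
$$\frac{b\nu}{1+\nu}>\frac b{1+\nu}=1-\frac q\nu>[1-q]_+. \tag{13}$$

The determinant $\tilde z_T\tilde S_{T+1}-\tilde z_{T+1}\tilde S_T$ is a polynomial in $\vartheta$. At $\vartheta=0$, we have $\tilde z_t=1$ and $\tilde S_t=t+1$, so it equals $1$. Fix $\vartheta\in(\vartheta_0,\vartheta_1)$ at which it is nonzero. Then $(\tilde z_T,\tilde S_T)$ is nonzero and is not an eigenvector, so $\tilde S_t/\tilde z_t\to\nu/(1+\nu)$.

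*Step 2: entering a cone.* Put $\xi_t=bS_t\operatorname{sign}z_t$ and $\zeta_t=[1-q_t]_+$. Consider the conditions
$$s^t=0,\qquad z_t\ne0,\qquad \zeta_{t+1}|z_t|\le\xi_t\le(b-\zeta_{t+1})|z_t|. \tag{14}$$
By (13), the linearized sequence satisfies both inequalities strictly at some time $T_1>T$.

Let $z_{-1}\downarrow0$. Up to time $T_1+1$, the true run converges to the base run. There is no truncation, because $g_1\ge0$ and the base run has $\lambda_2^t=\lambda_3^t>0$. Hence $(z_t,S_t)/z_{-1}\to(\tilde z_t,\tilde S_t)$. Property 3 of Lemma 6 gives $s^{T_1}=0$ exactly. We can thus fix $z_{-1}>0$ so that (14) holds at $T_1$ and
$$q_{T_1+1}>0,\qquad \hat\lambda_2^{T_1+1}>2\beta a,\qquad \langle n_j,\hat\lambda^{T_1+1}-\lambda^*\rangle>0\ \text{ for all }j.$$

*Step 3: staying in the cone.* We show by induction that (14) persists, that there is no truncation, and that from time $T_1+1$ on, $\hat\lambda_1$ increases while $\hat\lambda_2$ is constant.

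Assume (14) at time $t$ and the other statements up to time $t+1$. The first coordinates of all $n_j$ are nonnegative, so $s^{t+1}=0$. Write $\zeta=\zeta_{t+1}$. By (12), $z_{t+1}$ has the sign opposite to $z_t$, and
$$|z_{t+1}|=\min\{a,\ q_{t+1}|z_t|+\xi_t\}\ge|z_t|,\qquad \xi_{t+1}=b|z_{t+1}|-\xi_t.$$
The upper bound in (14) gives $\xi_{t+1}\ge\zeta|z_{t+1}|$.

We also have $\zeta|z_{t+1}|\le\xi_t$. This is clear if $\zeta=0$. Otherwise $q_{t+1}+\zeta=1$, and
$$\zeta|z_{t+1}|\le q_{t+1}\zeta|z_t|+\zeta\xi_t\le\xi_t.$$
Hence $\xi_{t+1}\le(b-\zeta)|z_{t+1}|$.

In particular $|S_{t+1}|\le a$, so the right side of (11) at time $t+2$ has magnitude at most $2\beta a<\hat\lambda_2^{t+1}$. There is therefore no truncation at time $t+2$, and $\hat\lambda_2$ is unchanged. Finally,
$$\lambda_1^{t+2}-\lambda_1^{t+1}=\vartheta L\big(z_{t+1}^2-\tfrac12z_t^2\big)\ge\tfrac12\vartheta Lz_{T_1}^2>0.$$
So $\zeta_{t+2}\le\zeta$, and (14) holds at time $t+1$.

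The last display also gives $\lambda_1^t\to\infty$. Then $q_t\to\infty$, and $|z_t|=a$ for large $t$. ∎

### C. Failure of the Running Average

**Theorem 2 (Failure Above the Limit).** Let $\gamma>\gamma^\circ$ and $E\ge0$. The class $\mathcal C$ contains a program with the following properties.

1. The set $\mathcal X$ is a box, $m=3$, the functions $f$ and $g_1$ are convex of degree at most two, and $g_2,g_3$ are affine.
2. Slater's condition holds, and the Lagrange multiplier is unique and has norm $\Lambda$.
3. From every point of a nonempty relatively open subset of $\mathcal X$, Algorithm 1 has $Q_1^t\to\infty$ and $\bar x_t\to x^\infty$, where
$$g_1(x^\infty)>0,\qquad f(x^\infty)\ge f^*+E.$$

*Proof.* Rescale to $\gamma=1$. Take (10) and the run of Lemma 7, with $a$ small. Choose $L'\in(L/2,L)$ such that $L'\lambda_1^t\ne1$ at every time of that run. Introduce variables $w\in[-a,2a]$, $y\in[-a,a]$ and $y'\in[0,a]$. For small $\kappa>0$, modify the functions as follows:
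$$f\leftarrow f-\Lambda\kappa(y-y')+\frac Ea\,y',\qquad g_1\leftarrow g_1+\tfrac12L'w^2+\kappa(y-y'),\qquad g_{2,3}\leftarrow g_{2,3}-\kappa .$$

*The assumptions.* The smoothness moduli are at most $L_f$ and $(L,0,0)$. As $a,\kappa\to0$:
- the diameter tends to that of $\mathcal S$;
- the Lipschitz modulus of $g$ is at most $\sqrt{\vartheta_1}\beta+\delta+o(1)$;
- $\|g\|\le\delta+o(1)$ on $\mathcal X$.

By (9), the bounds in Assumption 1 hold for small $a$ and $\kappa$.

The origin is feasible and has value zero. On $\mathcal X$,
$$f+\Lambda g_1=\tfrac12\vartheta(L_f+\Lambda L)z^2+\tfrac12\Lambda L'w^2+\frac Ea\,y'\ge0.$$
Thus $f^*=0$, and $(\Lambda,0,0)$ is a multiplier. For any multiplier, evaluating the Lagrangian at the origin forces $\lambda_2=\lambda_3=0$. Varying $y$ alone then forces $\lambda_1=\Lambda$. The point with $y=-a$ and all other coordinates zero is a Slater point.

*Reaching a trap.* Let $M_0$ be a strict upper bound for $\lambda_2^t$ and $\lambda_3^t$ in Lemma 7. Choose $M_1$ so large that the conditions
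$$\lambda_1\ge M_1-C,\qquad 0\le\lambda_2,\lambda_3\le M_0+3\beta a \tag{15}$$
have three consequences for the primal update:
- the partial derivatives of the Lagrangian in $s_1,\dots,s_N$ are positive;
- before projection, $z=\pm a$ is sent strictly beyond the opposite endpoint;
- $L'\lambda_1\ge3$.

The partial derivative in $s_0$ is always nonnegative, and it is positive when $\lambda_2+\lambda_3>0$.

With $\kappa=0$ and the new variables started at zero, we recover the run of Lemma 7. Fix a sufficiently late time $T_2$ of that run. The algorithm depends continuously on $\kappa$ and the starting point over any finite time interval. For small $\kappa$ and all nearby starting points with $w_{-1}\ne0$, we therefore have
$$s^{T_2}=0,\qquad |z_{T_2}|=a,\qquad w_{T_2}\ne0,\qquad \lambda_1^{T_2+1}\ge M_1,\qquad \lambda_2^{T_2+1},\lambda_3^{T_2+1}\le M_0.$$
The two equalities survive the perturbation because the corresponding projections act strictly. The condition on $w$ holds because
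$$w_t=\mathcal P_{[-a,2a]}[(1-L'\lambda_1^t)w_{t-1}],$$
and none of the finitely many factors vanishes. Fix such a $\kappa$ with $2\kappa a<\min\{\vartheta La^2/4,\ L'a^2/8\}$.

*The trap is permanent.* Suppose that $s=0$ and $z$ alternates between $\pm a$ from time $T_2$ to time $t$. In (5), the increments of $\lambda_2$ and $\lambda_3$ before truncation alternate between $\pm3a\sqrt{b/2}-\kappa$. Any sum of consecutive increments is at most $3\beta a$, so
$$\lambda_2^{t+1},\lambda_3^{t+1}\le M_0+3\beta a.$$
Also $g_1\ge\vartheta La^2/4$ at these iterates. Part 3 of Lemma 3 gives
$$\lambda_1^{t+1}\ge M_1-C+(t-T_2)\vartheta La^2/4.$$
So (15) holds at time $t+1$, and the pattern continues for another step. By induction it continues forever. Both $\lambda_1^t$ and $Q_1^t$ tend to infinity.

*The limit.* The factor $1-L'\lambda_1^t$ is now at most $-2$. Thus $w_t$ reaches an endpoint and then alternates between $-a$ and $2a$. Since $\lambda_1^t\to\infty$, eventually $y_t=-a$ and $y'_t=a$. Hence $\bar x_t$ converges to
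$$(s,z,w,y,y')=(0,\,0,\,a/2,\,-a,\,a).$$
At this point $g_1=L'a^2/8-2\kappa a>0$ and $f=E+2\Lambda\kappa a\ge E$. ∎

**Remark 1.** If $\Lambda=L_f=E=0$, the objective is identically zero. So the diameter restriction is needed even for strictly feasible feasibility problems, whose multiplier is known to be zero. In the construction, the dimension grows as $\gamma\downarrow\gamma^\circ$, the Slater margin is small, and failure can take a long time to appear.

## IV. Convergence Rate Analysis Below the Limit

This section shows that the examples above are asymptotically the worst possible.

### A. An Upper Bound of the Drift-Plus-Penalty Expression

Near $\gamma^\circ$, the one-step drift inequality has error terms of the wrong sign. We bound their sum using a second inequality, as Dai and Yan [9] do for affine constraints. Here the second inequality compares consecutive increments.

For $\lambda\ge0$, define
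$$V_t(\lambda)=\tfrac12\|x_t-x^*\|^2+\tfrac12\|\lambda^t-\lambda+p_t\|^2-\tfrac12\|p_t\|^2,$$
$$Z_t=G^2+\|u_t\|^2+\|v_t\|^2+\|v_{t-1}\|^2.$$

**Lemma 8.** There is an absolute constant $c\in(0,1)$ with the following property. Let $0<\eta\le1/2$, $\omega\le c\eta$ and $H=2-\eta-\frac32\beta^2>0$. Suppose that $2\le\tau<T$ and $L_f+L\|\lambda^t\|\le H$ for $\tau\le t\le T$. Put $W=\sum_{t=\tau+1}^T(\|u_t\|^2+\|v_t\|^2)$. Then, for every $\lambda\ge0$,
$$\sum_{t=\tau+1}^T\big[f(x_t)+\langle\lambda,g^t\rangle-f^*\big]+V_T(\lambda)+\frac W8\le V_\tau(\lambda)+O(Z_\tau/\eta). \tag{16}$$

*Proof.* Let $e_t=\nabla\phi_t(x_t)-\nabla\phi_t(x_{t-1})$ and $c_t=\langle e_t,u_t\rangle$. For $\tau\le t\le T$, the function $\phi_t$ is convex with an $H$-Lipschitz gradient. So $0\le c_t\le H\|u_t\|^2$, and Lemma 1 gives $\|e_t\|^2\le Hc_t$. With all sums running over $\tau<t\le T$, put
$$\Sigma_1=\sum\langle p_t,v_t\rangle,\qquad \Sigma_2=\sum\|d_t\|^2,\qquad \Sigma_3=\sum c_t.$$

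*The drift.* The projection satisfies
$$\langle u_t+\nabla\phi_t(x_{t-1}),\,x_t-x\rangle\le0\qquad\text{for all }x\in\mathcal X. \tag{17}$$
Two uses of convexity give $\phi_t(x_t)-\phi_t(x^*)\le c_t+\langle\nabla\phi_t(x_{t-1}),x_t-x^*\rangle$. Hence
$$\phi_t(x_t)-\phi_t(x^*)\le c_t+\tfrac12\|x_{t-1}-x^*\|^2-\tfrac12\|x_t-x^*\|^2-\tfrac12\|u_t\|^2. \tag{18}$$
Part 1 of Lemma 3 gives $\langle\lambda-\lambda^t,g^t\rangle\le-\langle\lambda^t-\lambda,v_t+d_t\rangle$. Add this to (18) and use $\phi_t(x^*)\le f^*$:
$$f(x_t)+\langle\lambda,g^t\rangle-f^*\le V_{t-1}(\lambda)-V_t(\lambda)-\tfrac12\|u_t\|^2-\tfrac12\|v_t\|^2+\langle v_t,p_{t-1}\rangle+c_t.$$
Since $\langle v_t,p_{t-1}\rangle\le\langle v_t,p_t\rangle+\frac14\|v_t\|^2+\|d_t\|^2$, summation yields
$$\sum\big[f(x_t)+\langle\lambda,g^t\rangle-f^*\big]+V_T(\lambda)+\frac W4\le V_\tau(\lambda)+\Sigma_1+\Sigma_2+\Sigma_3. \tag{19}$$

*The increments.* Write $\dot u_t=u_t-u_{t-1}$. Add (17) at time $t$ with $x=x_{t-1}$ to (17) at time $t-1$ with $x=x_t$. This gives
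$$\langle\dot u_t+e_{t-1},u_t\rangle+\langle v_t,J(x_{t-1})u_t\rangle\le0.$$
By Lemma 2,
$$\tfrac12\big(\|u_t\|^2-\|u_{t-1}\|^2+\|\dot u_t\|^2\big)+c_{t-1}+\langle e_{t-1},\dot u_t\rangle+\langle v_t,p_t\rangle\le\omega\|u_t\|\|v_t\|. \tag{20}$$
Put $\eta'=\eta/8$. Young's inequality gives
$$|\langle e_{t-1},\dot u_t\rangle|\le(1-\eta')c_{t-1}+\frac{H\|\dot u_t\|^2}{4(1-\eta')}.$$
Because $H\le2$, $\eta'\le1/16$ and $\beta^2\le4/3$,
$$\frac12-\frac H{4(1-\eta')}\ge\frac38\beta^2+\frac{22}{15}\eta'\ge\Big(\frac38+\eta'\Big)\beta^2.$$
Applying Lemma 2 twice at the point $x_{t-1}$ gives $\|d_t\|\le\beta\|\dot u_t\|+\omega(\|u_t\|+\|u_{t-1}\|)$. Therefore
$$\|d_t\|^2\le\beta^2\|\dot u_t\|^2+O(\omega)\big(\|u_t\|^2+\|u_{t-1}\|^2\big).$$
Insert these estimates into (20), sum over $t$, and use $\eta'c_T\le\frac12\|u_T\|^2$. The result is
$$\Sigma_1+\big(\tfrac38+\eta'\big)\Sigma_2+\eta'\Sigma_3\le O(Z_\tau+\omega W). \tag{21}$$

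Lemma 4 gives $\Sigma_1+\frac38\Sigma_2\ge-O(Z_\tau)$. With (21), this bounds $\eta'(\Sigma_2+\Sigma_3)$ by $O(Z_\tau+\omega W)$. Inequality (21) also bounds $\Sigma_1$ from above. Hence
$$\Sigma_1+\Sigma_2+\Sigma_3\le O\big((Z_\tau+\omega W)/\eta\big).$$
For small $c$, the term containing $W$ is at most $W/8$. Now (19) gives (16). ∎

**Lemma 9.** There is an absolute constant $K\ge2$ such that, if $0<\eta\le1/2$, $\Phi(1)\le2-4\eta$ and $KLG\le\eta^5$, then
$$\|\lambda^t\|\le(1+\eta)B+(K-2)\eta^{-4}G\qquad\text{for all }t\ge0.$$
Moreover, $L_f+L\|\lambda^t\|\le H$ for all $t$, and (16) holds whenever $2\le\tau<T$.

*Proof.* We choose absolute constants $K_0$, then $K_1$, and then $K\ge\max\{K_1+2,9/c^2\}$. Put
$$N=\lceil K_0\eta^{-4}\rceil,\qquad M=(1+\eta)B+K_1\eta^{-4}G.$$
The hypotheses give $\omega\le c\eta$, $LB\le2$ and $G\le2R\le2B$. They also give
$$L_f+L(M+2G)\le L_f+LB+3\eta\le H. \tag{22}$$

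We prove $\|\lambda^T\|\le M$ by induction on $T$. For $T\le2N+2$, this follows from part 2 of Lemma 3 if $K_1$ is large. Let $T>2N+2$ and assume the bound at earlier times. Then $\|\lambda^T\|\le M+2G$, so Lemma 8 applies by (22).

Take $\lambda=\lambda^*$, for which the sum in (16) is nonnegative. By Lemmas 2 and 3,
$$V_T(\lambda^*)\ge-\tfrac12G^2,\qquad 2V_\tau(\lambda^*)\le R^2+\big(\Lambda+(2\tau+2)G\big)^2,\qquad Z_2=O(R^2).$$
First use (16) with $\tau=2$. It gives
$$\sum_{t=3}^T\big(\|u_t\|^2+\|v_t\|^2\big)=O(B^2/\eta).$$
Therefore some $\tau\in\{4,6,\dots,2N+2\}$ satisfies $Z_\tau\le G^2+O(B^2/(\eta N))$. Use (16) again, starting from this $\tau$:
$$\|\lambda^T-\lambda^*+p_T\|^2\le R^2+\big(\Lambda+(4N+6)G\big)^2+O\Big(\frac{G^2}\eta+\frac{B^2}{\eta^2N}\Big).$$
Taking square roots gives
$$\|\lambda^T\|\le B+O\big((N+\eta^{-1/2})G\big)+O\Big(\frac B{\eta\sqrt N}\Big).$$
The implied constants do not depend on $K_0$, $K_1$ or $K$. Choose $K_0$ so that the last term is at most $\eta B$. Then choose $K_1$ so that the middle term is at most $K_1\eta^{-4}G$. This completes the induction, and (22) gives the remaining claims. ∎

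### B. Objective Value Violations and Constraint Violations

**Theorem 3 (Convergence Below the Limit).** Let $K$ be the constant of Lemma 9 and let $0<\eta\le1/2$. Suppose that
$$\Phi(\gamma)\le2-4\eta,\qquad K\gamma LG\le\eta^5.$$
Then, for every program in $\mathcal C$, every starting point, all $k$ and all $t\ge1$,
$$f(\bar x_t)-f^*\le O\Big(\frac{R^2}{\eta\gamma t}\Big),\qquad g_k(\bar x_t)\le\frac{(1+\eta)B(\gamma)+K\eta^{-4}G}{t}.$$

*Proof.* Rescale to $\gamma=1$. Inequality (16) with $\lambda=0$ and $\tau=2$ gives
$$\sum_{i=3}^T\big(f(x_i)-f^*\big)\le O(R^2/\eta).$$
For $i\le2$, inequality (18) and part 2 of Lemma 3 give $f(x_i)-f^*\le5G^2+\frac52R^2=O(R^2)$. Jensen's inequality proves the objective bound.

Part 3 of Lemma 3 gives $\sum_{i=0}^{t-1}g_k(x_i)\le\|\lambda^t\|+G$. Lemma 9 and Jensen's inequality prove the constraint bound. ∎

### C. The Step Size Limit of Algorithm 1

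Theorems 2 and 3 together locate the largest safe step size.

**Theorem 4.** For the class $\mathcal C$, no step size $\gamma>\gamma^\circ$ is safe. Every step size with
$$0<\gamma\le\gamma^\circ\max\Big\{1-4(K\gamma^\circ LG)^{1/5},\ \frac1{4^5K}\Big\}$$
is safe, and gives objective and constraint violations $O(1/t)$.

*Proof.* The first statement is Theorem 2. For the second, note that $\Phi(\theta\gamma^\circ)\le2\sqrt\theta$ for $0<\theta\le1$.

If $\eta=(K\gamma^\circ LG)^{1/5}<1/4$ and $\gamma\le(1-4\eta)\gamma^\circ$, then $\Phi(\gamma)\le2-4\eta$, and Theorem 3 applies.

For the other range, put $b=\gamma^\circ\beta^2$. Equation (4) gives $\sqrt{\gamma^\circ}LR\le2-\frac32b$, so
$$\gamma^\circ LG\le\gamma^\circ L\beta R\le\big(2-\tfrac32b\big)\sqrt b\le\tfrac89. \tag{23}$$
Thus Theorem 3 applies with $\eta=1/4$ whenever $\gamma\le\gamma^\circ/(4^5K)$. ∎

Equation (4) also gives
$$\gamma^\circ LG\le\min\Big\{\frac{4\beta}{LR},\ \frac{4LR}{3\beta},\ \frac{\beta R}{\Lambda}\Big\}.$$
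Since $\gamma^\circ$ does not depend on $C$ and $G\le2C$, this justifies all the limiting regimes listed in Section I-C.

### D. Practical Implementations

*How far rule (2) can be enlarged.* Suppose that $C\le\beta R$. By (4) and (23), the left side of (2) at $\gamma=\gamma^\circ/11$ is at most $4/11+2/\sqrt{11}<1$. So the largest step allowed by (2) is within a factor $11$ of the limit.

Now let $C\to0$ and let one of $\beta^2$, $L_f$, $L\Lambda$ and $L^2R^2$ dominate the others. The available gain then tends to $4/3$, $2$, $2$ and $4$, respectively.

*The cost of the gradient update.* Take $\mathcal X=[0,R]$, $f(x)=\epsilon x$, $g=0$ and $x_{-1}=R$. For large $t$,
$$t\big(f(\bar x_t)-f^*\big)=\epsilon\sum_{i\ge1}[R-i\gamma\epsilon]_+,$$
which tends to $R^2/(2\gamma)$ as $\epsilon\downarrow0$. Every safe step size is at most $4/(LR)^2$. Hence every safe step size has
$$\sup\ \limsup_{t\to\infty}\ t\big(f(\bar x_t)-f^*\big)\ge\frac{L^2R^4}8,$$
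where the supremum is over $\mathcal C$ and all starting points. The algorithm of [2], which solves a proximal subproblem at each iteration, achieves a constant of order $\beta^2R^2$ for every $L$. Replacing that subproblem by one gradient step therefore multiplies the worst-case constant by at least the order of $(LR/\beta)^2$.

*Rescaling the constraints.* Multiplying $g$ by $\sqrt\sigma$ amounts to using a dual step size $\sigma$, as in [4]. Equation (4) becomes
$$\gamma\Big[\tfrac32\sigma\beta^2+L_f+L\Big(\Lambda+\sqrt{\Lambda^2+\sigma R^2/\gamma}\Big)\Big]=2,$$
and the small parameter becomes $\gamma^\circ\sigma LG$. Fix the class, with $L_f+L\Lambda>0$, and let $\sigma\to0$. By Theorem 4, the supremum of the safe primal step sizes tends to
$$\frac2{L_f+2L\Lambda}.$$
Gradient descent on the optimal Lagrangian would allow $2/(L_f+L\Lambda)$. Slowing the dual update does not remove the extra factor $2$ in front of $\Lambda$.

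## V. Conclusion

This paper gives an explicit limit $\gamma^\circ$ for constant step sizes in the Yu–Neely algorithm with nonlinear constraints. Above it, a queue can overshoot into a region where the gradient step is unstable, and the resulting oscillation keeps the queue growing forever. This happens even with a Slater point and a unique multiplier. Below it, the $O(1/t)$ rate holds outside a window of relative width $O((\gamma^\circ LG)^{1/5})$, and always up to a fixed fraction of $\gamma^\circ$. The exact boundary inside that window is not determined here.

## References

[1] H. Yu and M. J. Neely, "A primal-dual type algorithm with the $O(1/t)$ convergence rate for large scale constrained convex programs," arXiv:1604.02216, 2016.

[2] H. Yu and M. J. Neely, "A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs," *SIAM J. Optim.*, vol. 27, 2017.

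[3] H. Yu and M. J. Neely, "A primal-dual parallel method with $O(1/\epsilon)$ convergence for constrained composite convex programs," arXiv:1708.00322, 2017.

[4] E. Yazdandoost Hamedani and N. S. Aybat, "A primal-dual algorithm for general convex-concave saddle point problems," arXiv:1803.01401, 2018.

[5] N. S. Aybat and J. Wang, "Restarted accelerated primal-dual algorithms with adaptive stepsizes for nonlinear conic constrained convex optimization," arXiv:2605.29291, 2026.

[6] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.

[7] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[8] B. He, F. Ma, S. Xu, and X. Yuan, "A generalized primal-dual algorithm with improved convergence condition for saddle point problems," arXiv:2112.00254, 2021.

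[9] S. Dai and M. Yan, "Unified ergodic primal-dual gap rates with unhalved primal stepsizes," arXiv:2606.21482, 2026.

[10] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," arXiv:1808.02901, 2018.

[11] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, vol. 219, 2017.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[13] P. Pérez-Aros and E. Vilches, "An enhanced Baillon–Haddad theorem for convex functions defined on convex sets," *Appl. Math. Optim.*, vol. 83, 2021.
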